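\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Individual adaptation need not settle: variable selection problems
on which the central limit theorem fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The individual adaptation algorithm of Griffin, {\L}atuszy\'nski and Steel
tunes an addition and a deletion probability for every variable in a
regression. It is ergodic and satisfies a law of large numbers. We show that
this cannot be improved to convergence of the tuning parameters or to a
central limit theorem. For every target acceptance rate and every
sufficiently small lower bound on the proposal probabilities, we construct an
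open set of data sets on which the parameters cycle for ever with probability
one, and the estimated inclusion probabilities are not jointly asymptotically
normal at the usual rate. This holds for all starting values, for
non-increasing step sizes asymptotic to a multiple of $i^{-\lambda}$,
$1/2<\lambda\le1$, and with either acceleration method. It rests on a
universality result: on suitable data, the adaptation approximates a learning
rule for any prescribed game with two actions per player and pairwise
payoffs. Running averages of the parameters can then be made to solve, to any
accuracy, any continuous differential equation on a cube whose vector field
points inwards.
\end{abstract}

\section{Introduction}

Consider a regression of a response $y\in\R^n$ on some of the columns of an
$(n\times p)$ matrix $X$. A model $\gamma\in\{0,1\}^p$ selects $p_\gamma$
columns $X_\gamma$ and states that
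$y\sim N(\beta_0{\bf 1}+X_\gamma\beta_\gamma,\sigma^2I)$. We use the
conjugate prior
\begin{equation}\label{prior}
p(\beta_0,\sigma^2)\propto\sigma^{-2},\qquad
\beta_\gamma\mid\sigma^2,\gamma\sim N(0,g\sigma^2I),\qquad
p(\gamma)=h^{p_\gamma}(1-h)^{p-p_\gamma},
\end{equation}
where $g>0$ and $0<h<1$ are arbitrary and fixed. Write $\pi$ for the
posterior distribution of $\gamma$ and $\psi_j=\pi(\gamma_j=1)$ for the
posterior inclusion probabilities (PIPs).

Griffin, {\L}atuszy\'nski and Steel (2014), henceforth G{\L}S, sample from
$\pi$ by proposing to add each excluded variable $j$ with probability $A_j$
and to delete each included one with probability $D_j$. Their individual
adaptation (IA) algorithm raises one of these $2p$ parameters when a proposal
using it has acceptance probability above a target $\tau$, and lowers it
otherwise. They prove ergodicity and a weak law of large numbers. In their
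experiments the final values of $A_j$ and $D_j$ vary from run to run,
although $A_j/D_j$ stays near the odds $\psi_j/(1-\psi_j)$. They point out
that consistency does not require the parameters to converge.

The assessment of Monte Carlo error requires more. Laws of large numbers are
available without convergence of the adaptation (Roberts and Rosenthal, 2007;
Fort et al., 2011), and Griffin et al.\ (2021) prove a strong law for two
successors of IA. Hofstadler et al.\ (2024) obtain almost sure rates when
adaptation is increasingly rare. On the other hand, the central limit theorem
of Andrieu and Moulines (2006) assumes that the parameter converges, and that
of Laitinen and Vihola (2024, Assumption A4) assumes that the running average
of the conditional variances does. One might expect these assumptions to be
harmless for IA. Its state space is finite, its kernels are simultaneously
uniformly ergodic and Lipschitz in the parameters, and its step sizes are of
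Robbins--Monro type. The familiar counterexamples in adaptive MCMC, such as
those of {\L}atuszy\'nski et al.\ (2013) and Chimisov et al.\ (2018), use
adaptation rules designed to fail.

This paper leaves the rule of G{\L}S unchanged and chooses only the data. The
data depend on $\tau$ and on the lower bound $\eps$ for the proposal
probabilities, which must be sufficiently small. We show that the variables
can be made to play an arbitrary game with two actions each and pairwise
payoffs (Theorem~\ref{thm:game}), and hence that running averages of the
parameters can approximately solve an arbitrary inward-pointing differential
equation on a cube (Theorem~\ref{thm:ode}). For one particular game we prove
that, with probability one, three deletion probabilities swing for ever
between values near $0$ and values near $1$. Their ratios $A_j/D_j$ stay near
the posterior odds throughout. The averaged asymptotic variance of a linear
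combination of the PIP estimates oscillates by any prescribed factor, and the
central limit theorem fails (Theorem~\ref{thm:clt}).

The dynamical phenomena have precedents outside MCMC. Smale (1976) showed
that competing species can have arbitrary dynamics. Approximation over
bounded time intervals was proved for recurrent neural networks by Funahashi
and Nakamura (1993), whose use of ridge functions we borrow, and for
replicator dynamics by Andrade et al.\ (2021). Our passage to time averages
follows an idea of Hofbauer et al.\ (2009). The cyclic game is an asymmetric
form of the three-player matching pennies of Jordan (1993); see also
Bena\"im and Hirsch (1999) and Kleinberg et al.\ (2011). Cycles with ever
longer phases go back to May and Leonard (1975), and their divergent time
averages were studied by Gaunersdorfer and Hofbauer (1995). Our contribution
is to produce such games from Metropolis--Hastings acceptance probabilities,
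in spite of the symmetry imposed by detailed balance, and to follow the
actual stochastic algorithm from every starting value.

Section~\ref{sec:alg} recalls the algorithm and computes its mean field.
Section~\ref{sec:post} constructs the posterior distributions,
Section~\ref{sec:dyn} states the universality results and
Section~\ref{sec:clt} treats the central limit theorem. The scope of the
results is discussed in Section~\ref{sec:disc}. All proofs are in the
Appendix.

\section{The individual adaptation algorithm}\label{sec:alg}

Fix $0<\tau<1$ and $0<\eps<1/2$. For $\eta=(A,D)\in[\eps,1-\eps]^{2p}$, the
proposal $q_\eta(\gamma,\gamma')$ changes the coordinates independently, from
$0$ to $1$ with probability $A_j$ and from $1$ to $0$ with probability $D_j$.
Let $a_\eta(\gamma,\gamma')$ be the Metropolis--Hastings acceptance
probability and $P_\eta$ the resulting kernel. The flux between two distinct
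models is the symmetric quantity
\[
\Pi_\eta(\gamma,\gamma')=\pi(\gamma)q_\eta(\gamma,\gamma')a_\eta(\gamma,\gamma')
=\min\{\pi(\gamma)q_\eta(\gamma,\gamma'),\,\pi(\gamma')q_\eta(\gamma',\gamma)\}.
\]
Adaptation acts on the logits $\theta=(\alpha,\delta)\in\R^{2p}$, where
\[
\alpha_j=\log\frac{A_j-\eps}{1-A_j-\eps},\qquad
\delta_j=\log\frac{D_j-\eps}{1-D_j-\eps}.
\]

We treat both accelerations of G{\L}S at once. There are $r\ge1$ chains,
which share $\eta$ and are updated in turn. At step $i$ a model $\gamma'$ is
proposed from $\gamma^{(i)}$ using $\eta^{(i)}$, and the state after
acceptance or rejection is called $\gamma^{(i+r)}$. Let $a$ and $a'$ be the
acceptance probabilities of this move and of its reverse, and let
$\gamma_j^A$ and $\gamma_j^D$ indicate that the proposal adds or deletes
variable $j$. Then $\theta^{(i+1)}=\theta^{(i)}+\phi_iH_i$, where $H_i$ has
components
\begin{align*}
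H^A_j&=\gamma_j^A(a-\tau)(1-wa)+\gamma_j^D(a'-\tau)wa,\\
H^D_j&=\gamma_j^D(a-\tau)(1-wa)+\gamma_j^A(a'-\tau)wa.
\end{align*}
Plain IA has $r=1$ and $w=0$. Multiple chain acceleration has $r>1$, and
reverse acceptance probability acceleration has $w>0$. We assume that
\begin{equation}\label{steps}
\phi_i\text{ is non-increasing and }i^{\lambda}\phi_i\to\phi\in(0,\infty)
\text{ for some }1/2<\lambda\le1.
\end{equation}
A {\bf run} means this algorithm with any $r\ge1$, any $w\in[0,1]$, any step
sizes satisfying (\ref{steps}), any initial models and any
$\theta^{(1)}\in\R^{2p}$. Put $t_i=\sum_{k<i}\phi_k$, let $\theta(t)$
interpolate the values $\theta(t_i)=\theta^{(i)}$ linearly, and let $\eta(t)$
be the corresponding parameter. The $\sigma$-field of events before step $i$
is $\mathcal F_i$.

\begin{lemma}\label{lem:mean}
Let $F_j(\eta)=\sum_{\gamma_j=0,\gamma'_j=1}\Pi_\eta(\gamma,\gamma')$. The
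mean $\bar H(\eta)$ of the increment, when the current model is drawn from
$\pi$, is given by
\begin{equation}\label{mean}
\bar H^A_j=F_j-\tau(1-\psi_j)A_j,\qquad \bar H^D_j=F_j-\tau\psi_jD_j .
\end{equation}
In every run, $\theta(t)=\theta(0)+\int_0^t\bar H(\eta(t'))\,dt'+W(t)$, where
$W(t)$ converges almost surely as $t\to\infty$ and, for a constant $C$ which
does not depend on the state,
\begin{equation}\label{noise}
\E\big[\,|W(t_l+T)-W(t_l)|^2\mid\mathcal F_l\big]\le C\phi_l(1+T)^2,
\qquad l\ge1,\ T\ge0.
\end{equation}
\end{lemma}

It will be convenient to write
\[
u_j=A_j(1-\psi_j)/\psi_j,\qquad \varrho_j=u_j/D_j .
\]
Thus $\varrho_j$ is the ratio $A_j/D_j$ divided by the posterior odds. If both
expressions in (\ref{mean}) vanish then $\varrho_j=1$, whatever the
dependence in $\pi$. This agrees with the observation of G{\L}S, but says
nothing about the common scale of $A_j$ and $D_j$. It is this scale that we
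shall control.

\section{Posterior distributions which encode a game}\label{sec:post}

Fix $b\in\R^m$ and an $(m\times m)$ matrix $M$ with zero diagonal. These
describe a game in which each of $m$ players chooses between being active and
inactive, and player $j$ gains $(b+Mx)_j$ by being active when the
probabilities of activity are $x$. The payoff differences of every two-action
game with pairwise payoffs have this form. Our players will be variables,
with $D_j$ in the role of $x_j$. We need two preliminary results.

\begin{lemma}\label{lem:ising}
Every distribution on $\{0,1\}^p$ proportional to
$\exp(\sum_jf_j\gamma_j+\sum_{j<k}J_{jk}\gamma_j\gamma_k)$ is a limit, as
$n\to\infty$, of posterior distributions under the prior (\ref{prior}).
\end{lemma}

Let $B$ take each of the values $\tau/3$ and $2\tau/3$ with probability
$(1-\tau)/(2-\tau)$, and the value $1+(1-\tau)(2-\tau)/\tau$ otherwise. With
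$\chi=1/(2-\tau)$ we have
\[
\E B=1,\qquad \P(B>1)=\tau\chi,\qquad \E[B;B<1]=\tau(1-\chi),
\]
so that $\E\min(1,B)=\tau$. Put $J=2/\tau$ and
\[
\Psi(x,z)=\min(1,Jxz)+\min(x,z)-\min(1,x)-z\min(1,Jx).
\]

\begin{lemma}\label{lem:pay}
There are $c_*>0$ and random variables $B_1,\dots,B_m$, each distributed as
$B$, such that $\E\Psi(B_j,B_k)=c_*M_{jk}$ for all $j\ne k$. They can be
defined on a probability space $(\mathcal E,\nu)$ with
$3^m\lceil8/\tau^2\rceil$ points, each of mass in $(0,\tau^2/8]$.
\end{lemma}

The regression has $p=m+2|\mathcal E|$ variables. These are the {\bf players}
$1,\dots,m$ and two {\bf background variables} $e',e''$ for each
$e\in\mathcal E$. For $S\subseteq\{1,\dots,m\}$, write $(e,S)$ for the model
consisting of $e'$, $e''$ and $S$. Models of this form are called
{\bf regular}. Fix $0<\kappa<1$, put $\mu=\eps/\kappa$, and define a
distribution on the regular models by
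\begin{equation}\label{ideal}
\pi^\circ(e,S)\propto\nu(e)\,\mu^{|S|}J^{\binom{|S|}2}\prod_{j\in S}B_j^\mu(e),
\qquad B^\mu_j=B_j+\mu d_j(1-B_j).
\end{equation}
The constants $d_j$ are chosen in Lemma~\ref{lem:flux}. For small $\eps$, this
is the limit as $\Gamma\to\infty$ of the distributions with log-weight
\begin{multline*}
\sum_e\gamma_{e'}\log\nu(e)
+\sum_{j\le m}\gamma_j\Big(\log\mu+\sum_e\gamma_{e'}\log B_j^\mu(e)\Big)
+\log J\sum_{j<k\le m}\gamma_j\gamma_k\\
-\Gamma\Big(\sum_e\gamma_{e'}-1\Big)^2-\Gamma\sum_e(\gamma_{e'}-\gamma_{e''})^2 .
\end{multline*}
The posterior is continuous in the data. So Lemma~\ref{lem:ising} gives, for
all large $n$, a non-empty open set of data $(X,y)$ such that
\begin{equation}\label{close}
\sum_\gamma|\pi(\gamma)-\pi^\circ(\gamma)|<\eps^{p+2}.
\end{equation}
We say that these data {\bf encode the game}. Unless stated otherwise,
constants from now on may depend on $\tau,\kappa,b,M$, but not on $\eps$, on
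the choice of data satisfying (\ref{close}), or on the run. In expressions
such as $MD$, the vector $D$ contains only the players' coordinates.

\begin{lemma}\label{lem:flux}
The constants $d_j$ can be chosen so that the following holds for small
$\eps$ and data which encode the game. Suppose that all background parameters
equal $\eps$ and that $u_k\le2/\tau$ for all players. Then every player $j$
has $\psi_j=\mu(1+O(\mu))$, and
\begin{enumerate}
\item[(a)] with $\Phi(u,x)=\E\min(u,xB)$,
\[
(1-C\mu)\Phi(u_j,D_j)\le F_j/\psi_j\le\Phi(u_j,D_j)+C\mu;
\]
\item[(b)] for $\varrho=(\varrho_1,\dots,\varrho_m)$ in a fixed neighbourhood
of ${\bf 1}$,
\[
F_j/\psi_j=\tau\{\chi u_j+(1-\chi)D_j\}+c_*\mu R_j(D,\varrho).
\]
Here $R_j$ is a polynomial in $D$ of degree at most $m$. Its coefficients are
$C$-Lipschitz in $\varrho$, and at $\varrho={\bf 1}$ they differ by $O(\mu)$
from those of $D_j(b+MD)_j$.
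\end{enumerate}
\end{lemma}

In words, once the ratios match the odds, proposals involving player $j$ are
accepted at a rate of about $\tau+c_*\mu(b+MD)_j$. The excess over the target
is proportional to the payoff in the game.

\section{Long-run behaviour of the tuning parameters}\label{sec:dyn}

Our first result shows that the algorithm finds this regime from any starting
value and remains in it.

\begin{theorem}\label{thm:game}
Fix $\tau,\kappa,b$ and $M$. There are $C,\eps_0>0$, and a smooth increasing
bijection $G:\R\to(\kappa,1)$ depending only on $\tau$ and $\kappa$, with the
following property. Let $\eps<\eps_0$, let the data encode the game, and put
$s=c_*\mu^2t$. In every run there is almost surely a $C^1$ path $Z$ in $\R^m$
such that, for all large $t$ and all players $j$,
\begin{equation}\label{game}
\Big|\frac{dZ_j}{ds}-b_j-\sum_kM_{jk}G(Z_k)\Big|\le C\eps,\qquad
|D_j(t)-G(Z_j(s))|\le C\eps,
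\end{equation}
and $|\varrho_j(t)-1|\le C\eps$. Moreover, all background logits are
eventually at most $-2c_0t$, where $c_0=c_0(\eps)>0$ is not random.
\end{theorem}

Each player therefore accumulates its payoff and chooses its activity as an
increasing function of the total, as in learning by exponential weights. In
general such a system has no objective function. The next result makes this
precise for the averages $\bar D(t)=t^{-1}\int_0^tD(t')\,dt'$.

\begin{theorem}\label{thm:ode}
Let $v$ be a continuous vector field on $[-1,1]^d$ which points strictly
inwards, that is $\pm v_k(z)<0$ when $z_k=\pm1$. Fix $\tau\in(0,1)$ and
$\rho>0$, and take $\kappa=1/2$. There are a game, an affine map
$\mathcal L:\R^m\to\R^d$ and $\eps_0>0$ with the following property. If
$\eps<\eps_0$ and the data encode the game, then in every run the path
$U(x)=\mathcal L\bar D(e^x)$ almost surely satisfies
\[
U(x)\in[-1,1]^d\quad\text{and}\quad|U'(x)-v(U(x))|\le\rho
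\qquad\text{for all large }x .
\]
\end{theorem}

\section{Failure of the central limit theorem}\label{sec:clt}

We now take three players, indexed modulo $3$, each of whom is discouraged by
its predecessor:
\begin{equation}\label{cyclic}
(b+Mx)_j=1-\omega-x_{j-1},\qquad 0<\omega\le1/32,\quad 0<\kappa\le1/8 .
\end{equation}
Let $z_*=G^{-1}(1-\omega)$. Choose $L>0$ such that $G(-L)\le2\kappa$ and
$G(L)\ge1-\omega/4$. We begin with a deterministic dichotomy.

\begin{lemma}\label{lem:cycle}
For every $\varsigma>0$ there is $\rho>0$ such that every $C^1$ path with
$|Z_j'-(1-\omega)+G(Z_{j-1})|\le\rho$ for $j=1,2,3$ and all large $s$
satisfies one of the following.
\begin{enumerate}
\item[(a)] $|Z(s)-z_*{\bf 1}|\le\varsigma$ for all large $s$.
\item[(b)] There are times $s_k\to\infty$ with
$1/(16\omega)\le s_{k+1}/s_k\le30/\omega$, and indices $j_k$ with
$j_{k+1}=j_k-1$, such that $Z_{j_k}\le-L$ on $[s_k,s_{k+1}]$ and
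$Z_{j_k-1}\ge L$ on $[s_k,s_{k+1}/2]$.
\end{enumerate}
\end{lemma}

The randomness of the algorithm excludes the first alternative. This is a
statement of the kind proved by Pemantle (1990) and Brandi\`ere and Duflo
(1996). We give a direct argument, since our noise is Markovian and our mean
field is only Lipschitz.

\begin{lemma}\label{lem:trap}
There is $\varsigma>0$ such that, for all small $\eps$, all data which encode
(\ref{cyclic}) and every run, the path $Z$ of Theorem~\ref{thm:game}
satisfies alternative (a) with probability zero.
\end{lemma}

Let $\sigma_f^2(\eta)$ be the asymptotic variance of $f$ under the fixed
kernel $P_\eta$. We consider the linear function
\begin{equation}\label{f}
f(\gamma)=\gamma_1-\sum_e\psi_{1|e}\,\gamma_{e'},\qquad
\psi_{1|e}=\frac{\sum_{S\ni1}\pi(e,S)}{\sum_S\pi(e,S)} .
\end{equation}

\begin{lemma}\label{lem:var}
Let $C_0=3\E[B\max(1,B)]$, which depends only on $\tau$. For small $\eps$,
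data which encode (\ref{cyclic}) and every run, almost surely for all large
$i$,
\[
D_1^{(i)}\ge\kappa/2\qquad\text{and}\qquad
\mu/D_1^{(i)}\le\sigma_f^2(\eta^{(i)})\le C_0\,\mu/D_1^{(i)} .
\]
\end{lemma}

Define the normalised error and the averaged asymptotic variance by
\[
E_N=\frac1{\sqrt N}\sum_{i=1}^N\{f(\gamma^{(i)})-\pi(f)\},\qquad
V_N=\frac1N\sum_{i=1}^N\sigma_f^2(\eta^{(i)}).
\]
When the parameters have a random limit, the natural form of the central
limit theorem is {\bf stable convergence to a mixed normal}. This means that,
conditionally on each event of the run with positive probability, $E_N$
converges in law to $\sigma_\infty\mathcal N$, where $\sigma_\infty$ is a
function of the run and $\mathcal N$ is an independent standard normal
variable. We exclude this as well.

\begin{theorem}\label{thm:clt}
Fix $\tau\in(0,1)$ and $K>2$, and let $p=3+54\lceil8/\tau^2\rceil$. For every
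sufficiently small $\eps>0$ there are $n$ and a non-empty open set of data
$(X,y)$, each with a linear function $f$ of $\gamma$, such that every run has
the following properties.
\begin{enumerate}
\item[(i)] Almost surely, for $j=1,2,3$,
\[
\liminf_iD_j^{(i)}\le\frac1K,\qquad\limsup_iD_j^{(i)}\ge1-\frac1K,\qquad
\limsup_i|\varrho_j^{(i)}-1|\le\frac1K .
\]
\item[(ii)] Almost surely, $\limsup_NV_N\ge K\liminf_NV_N>0$.
\item[(iii)] The sequence $E_N$ is bounded in $L^2$. It does not converge in
law to any normal distribution, degenerate or not, and it does not converge
stably to a mixed normal.
\end{enumerate}
\end{theorem}

Since $f$ is linear, the vector $\hat\psi_N$ of inclusion frequencies does not
satisfy a central limit theorem: $\sqrt N(\hat\psi_N-\psi)$ has no normal
limit.

\section{Discussion}\label{sec:disc}

The convergence theory of G{\L}S does not rely on the tuning parameters
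settling, and our results show that a theory covering all data sets cannot
rely on it. Neither acceleration helps, because both leave the mean field
(\ref{mean}) unchanged. Two natural diagnostics are also uninformative in the
example. The ratios $A_j/D_j$ of the three players agree with the posterior
odds up to a factor $1+O(\eps)$. By Lemma~\ref{lem:flux}, the stationary
acceptance rates of proposals which add or delete them are eventually
$\tau+O(\eps)$.

These are worst-case results. The data depend on $\tau$ and $\eps$, the sample
size is very large, and the cycles are slow. The players have PIPs of order
$\eps$, and most late proposals change nothing. We make no claim that cycling
explains the variation between runs reported by G{\L}S.
Theorem~\ref{thm:clt} leaves open whether $E_N$ can have a non-normal limit in
law, and it does not concern random normalisations. We have not treated the
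tempered algorithms or the different adaptation rules of Griffin et al.\
(2021). It would be useful to find conditions on the design under which IA
does converge.

\appendix
\section{Proofs}

\subsection{The mean field}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
At stationarity $\E[\gamma_j^A]=(1-\psi_j)A_j$ and $\E[\gamma_j^D]=\psi_jD_j$.
The symmetry of $\Pi_\eta$ gives $\E[\gamma_j^Aa]=\E[\gamma_j^Da]=F_j$. It also
gives $\E[\gamma_j^Da(a'-\tau)]=\E[\gamma_j^Aa(a-\tau)]$, and the same identity
with $A$ and $D$ exchanged. The terms in $w$ therefore cancel, which proves
(\ref{mean}).

For the rest we use the standard decomposition based on the Poisson equation
(Andrieu and Moulines, 2006). Constants here may depend on the data and on
the settings of the algorithm. Let $\Lambda_\eta(\gamma)$ be Lipschitz in
$\eta$, and put
$\hat\Lambda_\eta=(I-P_\eta+{\bf 1}\pi)^{-1}(\Lambda_\eta-\pi\Lambda_\eta)$.
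The matrix being inverted is Lipschitz in $\eta$ and is invertible on the
compact parameter set. So $\hat\Lambda_\eta$ is bounded and Lipschitz in
$\eta$. With $\eta=\eta^{(i)}$,
\begin{equation}\label{poisson}
\Lambda_\eta(\gamma^{(i)})-\pi\Lambda_\eta=
\big\{\hat\Lambda_\eta(\gamma^{(i+r)})-P_\eta\hat\Lambda_\eta(\gamma^{(i)})\big\}
+\big\{\hat\Lambda_\eta(\gamma^{(i)})-\hat\Lambda_\eta(\gamma^{(i+r)})\big\}.
\end{equation}
The first bracket is a bounded martingale difference. Multiply the second by
positive non-increasing weights $x_i$ and sum over $l\le i\le N$. Shifting the
index by $r$ and using $|\eta^{(i+r)}-\eta^{(i)}|\le C\phi_i$ bounds the sum by
\begin{equation}\label{abel}
C\Big(x_l+\sum_{i=l}^Nx_i\phi_i\Big).
\end{equation}

Take $\Lambda_\eta(\gamma)$ to be the conditional mean of the increment, and
$x_i=\phi_i$. Since $\bar H$ is Lipschitz, we obtain for $N\ge l$ and
$t_N\le t\le t_{N+1}$
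\begin{equation}\label{W}
W(t)-W(t_l)=\sum_{i=l}^{N-1}\phi_i\xi_i+O\Big(\phi_l+\sum_{i=l}^N\phi_i^2\Big).
\end{equation}
Here $\xi_i$ is $H_i+\hat\Lambda_{\eta^{(i)}}(\gamma^{(i+r)})$ minus its
conditional mean given $\mathcal F_i$. As $\sum\phi_i^2<\infty$, $W$ converges
almost surely. The bound (\ref{noise}) follows from
$\sum_{i=l}^N\phi_i^2\le\phi_l(t-t_l+\phi_1)$.
\end{proof}

\subsection{Proofs for the construction}

\begin{proof}[Proof of Lemma~\ref{lem:ising}]
For centred $X$ and $y$, the marginal likelihood is proportional to
\[
\det(I+gX_\gamma^TX_\gamma)^{-1/2}
\big\{y^Ty-y^TX_\gamma(X_\gamma^TX_\gamma+g^{-1}I)^{-1}X_\gamma^Ty\big\}^{-(n-1)/2}.
\]
Let ${\bf J}$ be the symmetric matrix with entries $J_{jk}$ and zero diagonal.
Put $L_n=\log(gn)$ and $z_j=(L_n+2f_j-2\logit h)^{1/2}$, and prescribe
\[
X^TX=n(I-{\bf J}/L_n)-g^{-1}I,\qquad X^Ty=\sqrt n\,z,\qquad y^Ty=n-1 .
\]
This Gram matrix, divided by $n$, tends to the identity. For large $n$ it is
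therefore realised by vectors in $\R^n$ orthogonal to ${\bf 1}$. The
log-determinant equals $p_\gamma L_n+O(1/L_n)$. The quadratic form subtracted
from $y^Ty$ is
\[
x_\gamma=z_\gamma^T(I-{\bf J}_\gamma/L_n)^{-1}z_\gamma
=\sum_jz_j^2\gamma_j+2\sum_{j<k}J_{jk}\gamma_j\gamma_k+O(1/L_n).
\]
Up to a constant, the log-posterior is thus
$-p_\gamma L_n/2+x_\gamma/2+p_\gamma\logit h+o(1)$. This equals
$\sum_jf_j\gamma_j+\sum_{j<k}J_{jk}\gamma_j\gamma_k+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pay}]
Let $B'$ be an independent copy of $B$. The function $\Psi(x,x)$ vanishes at
the smallest and largest values of $B$ and is positive at the middle one.
Jensen's inequality in $B'$ gives
\[
\E\min(1,JBB')\le\E[B'\min(1,JB)],\qquad\E\min(B,B')<\E\min(1,B).
\]
The second inequality is strict because $\min(2\tau/3,\cdot)$ is not affine on
the support of $B$. Hence $\E\Psi(B,B')<0<\E\Psi(B,B)$. Choose $q\in(0,1)$
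with $q\E\Psi(B,B')+(1-q)\E\Psi(B,B)=0$.

Call a function of $(B,B')$ doubly centred if both its conditional means
vanish, and let $\Psi_0$ be the orthogonal projection of $\Psi$ on these
functions. The symmetric part of $\Psi_0$ is non-zero. Otherwise the symmetric
part of $\Psi$ would be a sum of functions of one variable, and the two
expectations above would coincide. Next let $\ell(x)=\min(1,Jx)-\E\min(1,JB)$.
Then
\[
\Psi_0(x,z)-\Psi_0(z,x)=(x-1)\ell(z)-(z-1)\ell(x).
\]
This is non-zero, since $\min(1,Jx)$ takes the values $2/3,1,1$ on the support
and so is not affine. It follows that $\Psi_0(x,z)$ and $\Psi_0(z,x)$ are
linearly independent. For each $j<k$ we can therefore find a doubly centred
$\Upsilon_{jk}$ with
\[
\E[\Upsilon_{jk}(B,B')\Psi(B,B')]=M_{jk},\qquad
\E[\Upsilon_{jk}(B,B')\Psi(B',B)]=M_{kj}.
\]

With probability $1-q$, let all the $B_j$ equal one copy of $B$. With
probability $q$, draw them from the density
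$1+(c_*/q)\sum_{j<k}\Upsilon_{jk}(B_j,B_k)$ with respect to the product law,
where $c_*$ is small enough for this to be positive. By double centring, the
marginals are correct and only $\Upsilon_{jk}$ affects the law of $(B_j,B_k)$.
Thus $\E\Psi(B_j,B_k)=c_*M_{jk}$ for $j\neq k$. Finally, split each of the
$3^m$ atoms into $\lceil8/\tau^2\rceil$ equal parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flux}]
Since $\E B_j^\mu=1$, the normalising constant in (\ref{ideal}) is
$\mathcal Z=1+m\mu+O(\mu^2)$, and
\[
\mathcal Z\psi_j=\mu+\mu^2J\sum_{k\ne j}\E[B_jB_k]+O(\mu^3).
\]
Hence $\mathcal Z$, $\psi_j/\mu$ and $A_j/(\mu u_j)$ all have the form
$1+x\mu+O(\mu^2)$, with coefficients $x$ which do not depend on
$d_1,\dots,d_m$ or on $\eta$.

Consider the terms of $F_j$. Those with an irregular endpoint are
$O(\eps^{p+2})$, as is seen by writing the flux from that endpoint. Those
between regular models with different backgrounds are $O(\eps^4)$. The term
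for $(e,S)\to(e,S')$ is $O(\mu^{|S\cup S'|})$. Up to an error $O(\mu^3)$, the
sum over $e$ therefore consists of the following contributions, with $k$
ranging over the other players:
\[
\begin{array}{ll}
\emptyset\to\{j\}:&
\mathcal Z^{-1}(1-\eps)^{p-m}\prod_{k\ne j}(1-A_k)\;\E\min(A_j,\mu B_j^\mu D_j),\\[3pt]
\emptyset\to\{j,k\}:&\mu^2\,\E\min(u_ju_k,\,JB_jB_kD_jD_k),\\[3pt]
\{k\}\to\{j\}:&\mu^2\,\E\min(B_kD_ku_j,\,B_jD_ju_k),\\[3pt]
\{k\}\to\{j,k\}:&\mu^2(1-D_k)\,\E[B_k\min(u_j,\,JB_jD_j)].
\end{array}
\]
The exact contribution of $\emptyset\to\{j\}$ is
$\mu\Phi(u_j,D_j)(1+O(\mu))$. All the others are non-negative and $O(\mu^2)$.
This proves (a).

For (b), substitute $A_k=\varrho_kD_k\psi_k/(1-\psi_k)$. Each proposal
probability becomes a polynomial in $(D,\varrho)$ which is affine in each
$D_k$. Each acceptance probability depends on $\varrho$ alone, and its
logarithm is $1$-Lipschitz in each $\log\varrho_k$. So each term of $F_j$ is a
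polynomial in $D$, and the orders of magnitude above apply to its coefficients
and to their Lipschitz constants in $\varrho$. Since $B$ does not take the
value $1$, for $\varrho_j$ near $1$ we have
\[
\E\min(A_j,\mu B_j^\mu D_j)=\tau\chi A_j+\mu D_j\{\tau(1-\chi)+\mu d_j(1-\tau)\}.
\]
The first contribution is therefore $\psi_j\tau\{\chi u_j+(1-\chi)D_j\}$ plus a
polynomial in $(D,\varrho)$ with coefficients $O(\mu^2)$. This gives the
stated form of $F_j$ and the Lipschitz bound.

At $\varrho={\bf 1}$, adding the four contributions gives, coefficient by
coefficient,
\[
F_j/\psi_j=\tau D_j+\mu D_j\Big\{b_j^0+(1-\tau)d_j
+\sum_{k\ne j}\E\Psi(B_j,B_k)D_k\Big\}+O(\mu^2),
\]
where the constant $b_j^0$ does not depend on $d_1,\dots,d_m$. The term
$-\min(1,x)$ in $\Psi$ comes from the factor $1-A_k$ in the first contribution.
The remaining terms of $\Psi$ come from the other three. Choose
$d_j=(c_*b_j-b_j^0)/(1-\tau)$ and apply Lemma~\ref{lem:pay}.
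\end{proof}

\subsection{Proofs of the universality results}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Fix a realisation on which $W$ converges. The path $\theta-W+W(\infty)$ is
$C^1$ and differs from $\theta$ by $o(1)$, so it suffices to prove the
statements for this path. We denote it again by $\theta$, and then
$\dot\theta=\bar H(\eta)+o(1)$. Here $o(1)$ refers to $t\to\infty$ with $\eps$
fixed.

{\it Step 1: the background.} For every variable $F_j\le\psi_jD_j\le\psi_j$, so
$\dot\alpha_j\le\psi_j(1-\tau u_j)+o(1)$. The infimum of the possible values
of $u_j$ is less than $1$. Hence $u_j\le3/(2\tau)$ eventually. A background
variable has $\psi_j=\nu(e)+O(\mu)\le\tau^2/4$, so eventually $A_j\le\tau/2$.

A move between regular models which adds $e'$ must also add $e''$. Therefore
\[
F_{e'}\le(1-\psi_{e'})A_{e'}A_{e''}+2\eps^{p+2}.
\]
It follows that
$\dot\alpha_{e'}\le-\tau(1-\psi_{e'})\eps/2+2\eps^{p+2}+o(1)$, and likewise for
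$e''$. So these logits decrease at least linearly, and $A_{e'},A_{e''}\to\eps$.
Then $F_{e'}\le2\eps^2$ eventually, and
$\dot\delta_{e'}\le2\eps^2-\tau\psi_{e'}\eps+o(1)$, again likewise for $e''$.
For small $\eps$ this proves the last assertion of the theorem.
Lemma~\ref{lem:flux} now applies with an additional error $o(1)$.

{\it Step 2: the ratios.} The function $\Phi(x,1)$ is non-decreasing, and
$\Phi(x,1)/x$ is non-increasing. Near $x=1$ we have
$\Phi(x,1)=\tau(\chi x+1-\chi)$. Also, $A_j\ge\eps$ implies $u_j\ge\kappa/2$
for every player. If $\varrho_j\ge1+C_1\mu$, Lemma~\ref{lem:flux}(a) gives
\begin{align*}
\dot\delta_j/\psi_j&\ge\tau D_j\{(1-C\mu)(1+\chi C_1\mu)-1\}+o(1),\\
\dot\alpha_j/\psi_j&\le-\tau u_j(1-\chi)C_1\mu/2+C\mu+o(1).
\end{align*}
Take $C_1$ large and then $\eps$ small. In this region $\delta_j$ increases
and $\alpha_j$ decreases, at rates bounded away from zero, so $\varrho_j$
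decreases. The path cannot stay there for ever, because $\varrho_j$ would then
tend to $\kappa+O(\mu)<1$.

If $\varrho_j\le1-C_1\mu$, then $D_j\ge u_j\ge\kappa/2$ and
\begin{align*}
\dot\alpha_j/\psi_j&\ge\tau u_j\{(1-C\mu)(1+(1-\chi)C_1\mu)-1\}+o(1),\\
\dot\delta_j/\psi_j&\le-\tau D_j\chi C_1\mu+C\mu+o(1).
\end{align*}
So $\varrho_j$ increases, and the path cannot stay in this region either.
Hence $|\varrho_j-1|\le C_1\mu$ for all large $t$.

{\it Step 3: the scales.} Put $\tilde\alpha_j=\alpha_j-\log\mu$ and
$\zeta_j=\chi\tilde\alpha_j+(1-\chi)\delta_j$. By (\ref{mean}) and
Lemma~\ref{lem:flux}(b), the leading terms in $\dot\zeta_j$ cancel. For large
$t$,
\begin{equation}\label{zeta}
\dot\zeta_j=c_*\mu\psi_jR_j(D,\varrho)+o(1)=c_*\mu^2\{D_j(b+MD)_j+O(\mu)\}.
\end{equation}
Let $G_0:\R\to(\kappa,1)$ be the inverse of the increasing function
$\chi\log(x-\kappa)+(1-\chi)\logit x$. By monotonicity, $G_0(\zeta_j)$ lies
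between the two numbers
\begin{equation}\label{two}
\kappa+e^{\tilde\alpha_j}=u_j+O(\mu)\qquad\text{and}\qquad
(1+e^{-\delta_j})^{-1}=D_j+O(\mu).
\end{equation}
Step 2 now gives $D_j=G_0(\zeta_j)+O(\mu)$. Define
$Z_j=\int_0^{\zeta_j}dz/G_0(z)$, and define $G$ by $G(Z_j)=G_0(\zeta_j)$.
Dividing (\ref{zeta}) by $G_0(\zeta_j)>\kappa$ yields (\ref{game}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Decreasing $\rho$ if necessary, assume that $\pm v_k\le-2\rho$ on the faces
$z_k=\pm1$. A ridge sum will mean a constant plus finitely many terms
${\bf c}\,\ell(\langle{\bf a},z\rangle)$, where ${\bf a},{\bf c}\in\R^d$ and
$\ell$ is non-decreasing, Lipschitz, and constant on each side of a bounded
interval. Apply the Stone--Weierstrass theorem to sums of exponentials, and
truncate them. This gives a ridge sum $\Theta^0$ with
$|\Theta^0(z)-z-v(z)|\le\rho/4$ on the cube.

Choose $\varsigma>0$ such that $\pm(\Theta^0_k(z)-z_k)\le-\rho$ whenever
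$|z|_\infty\le1+\varsigma$ and $\pm z_k\ge1$. From each coordinate
$\Theta_k^0$ subtract a large multiple of a non-decreasing Lipschitz function
of $z_k$ which vanishes on $[-1,1]$ and equals $\pm1$ for
$\pm z_k\ge1+\varsigma$. The resulting ridge sum $\Theta$ equals $\Theta^0$ on
the cube. It satisfies $\pm(\Theta_k(z)-z_k)\le-\rho$ in the region just
described, and also whenever $\pm z_k\ge1+\varsigma$. Any path with
\begin{equation}\label{goal}
|U'-\Theta(U)+U|\le\rho/2\qquad\text{for all large }x
\end{equation}
therefore enters the enlarged cube and stays there, and then does the same for
$[-1,1]^d$. So it suffices to prove (\ref{goal}).

Approximate each profile $\ell$ of $\Theta$, uniformly to within $\iota>0$, by
a staircase with steps of height $\iota$. Together these give a function
${\bf c}_0+\sum_{j=1}^m{\bf c}_j1\{\langle{\bf a}_j,z\rangle>z_j^0\}$ with
$|\langle{\bf a}_j,{\bf c}_j\rangle|\le C'\iota$. Here and below $C'$ does not
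depend on $\iota$. Introduce one player for each step, and set
\[
\mathcal LD={\bf c}_0+\sum_j{\bf c}_j(2D_j-1),\qquad
(b+MD)_j=\langle{\bf a}_j,\,\mathcal LD-{\bf c}_j(2D_j-1)\rangle-z_j^0 .
\]
The matrix $M$ has zero diagonal. Integrating (\ref{game}) gives
$Z(s)/s=b+M\bar D(t)+O(\eps)$ for large $t$. The limits of $G$ are $1/2$ and
$1$. Hence, for large $t$,
\[
2D_j-1=1\{\langle{\bf a}_j,U\rangle>z_j^0\}+O(\eps)
\]
unless $|\langle{\bf a}_j,U\rangle-z_j^0|\le C'\iota+O(\eps)$. In all cases
$2D_j-1$ is within $O(\eps)$ of $[0,1]$. Since the profiles are monotone and
Lipschitz, it follows that $|\mathcal LD(t)-\Theta(U)|\le C'\iota+O(\eps)$.
Finally $U'(x)=\mathcal LD(e^x)-U(x)$. Taking first $\iota$ and then $\eps$
small proves (\ref{goal}).
\end{proof}

\subsection{Proofs for the cyclic game}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Take $\rho\le\omega/4$ and consider only times at which the hypothesis holds.
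Then $-2\omega\le Z_j'\le1$, and
\[
Z_{j-1}\ge L\ \Rightarrow\ Z_j'\le-\omega/2,\qquad
Z_{j-1}\le-L\ \Rightarrow\ Z_j'\ge1/2 .
\]
Say that a phase of type $j$ and height $R$ can start when $Z_j\le-L$ and
$Z_{j-1}=R\ge R_*:=17L/\omega$.

{\it Case 1: a phase can start at some time $s_0$.} Let $s'$ be the first
later time at which $Z_{j-1}=L$. Until $s'$, $Z_j$ decreases, and so $Z_{j+1}$
increases at rate at least $1/2$. Once $Z_{j+1}\ge L$, the coordinate $Z_{j-1}$
decreases at rate at least $\omega/2$. Hence $s'<\infty$. While
$Z_{j+1}\le-L$, the coordinate $Z_{j-1}$ increases. So $Z_{j+1}\ge-L$ for a
time of at least $(R-L)/(2\omega)$ before $s'$. It follows that
\[
Z_{j+1}(s')\ge-L+\frac{R-L}{4\omega}\ge2R,\qquad
Z_j(s')\le-L-\frac{R-L}4\le-L-\frac{4L}\omega .
\]
For a further time $4L/\omega$, therefore, $Z_j\le-L$ and $Z_{j+1}$ keeps
increasing. Thus $Z_{j-1}$ reaches $-L$ at a time $s_1\le s'+4L/\omega$. A
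phase of type $j-1$ and height at least $2R$ starts then.

Iterating gives times $s_k$, heights $R_k\to\infty$ and durations
$T_k=s_{k+1}-s_k\ge R_k/(2\omega)\ge8L$. For $k\ge2$, the coordinate which
equals $R_{k+1}$ at $s_{k+1}$ was equal to $-L$ at $s_{k-1}$. So
\[
R_{k+1}\ge-L-2\omega T_{k-1}+T_k/2 .
\]
If $T_k\ge T_{k-1}$, this gives $R_{k+1}\ge T_k/4$ and
$T_{k+1}\ge T_k/(8\omega)\ge4T_k$. Such a $k$ exists because $T_k\to\infty$,
and the conclusion then persists by induction. For large $k$ we obtain
$s_k\le2T_{k-1}$, and so $s_{k+1}\ge s_k/(16\omega)$.

For the upper bound, note that $|Z_j(s)|\le2s$ for large $s$. If phase $k$ has
not ended by time $6s_k$, then $Z_{j_k+1}\ge L$ and $Z_{j_k-1}\le12s_k$ at that
time. The phase then ends within a further time $25s_k/\omega$. So
$s_{k+1}\le30s_k/\omega$, and (b) holds after finitely many phases are
discarded.

{\it Case 2: a phase can never start.} Then always
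$Z_{j-1}<R_*+4(Z_j+L)^+$, since otherwise a phase could start within time
$2(Z_j+L)^+/\omega$. Applying this twice bounds $\max_jZ_j$ by a constant $R'$
whenever $\min_jZ_j\le L$. When $\min_jZ_j>L$, all coordinates decrease at rate
at least $\omega/2$. Hence $\max_jZ_j\le R'$ from some time on.

After that time $Z_j+(-L-Z_{j-1})^+/2\le R'$, because $Z_{j-1}$ needs time at
least $(-L-Z_{j-1})^+$ to rise to $-L$. Applying this twice bounds $\min_jZ_j$
below by a constant $-R''$ whenever $\max_jZ_j\ge-L$. When $\max_jZ_j<-L$, all
coordinates increase at rate at least $1/2$. So the path eventually stays in
$[-R'',R']^3$. This cube depends neither on the path nor on $\rho$.

Suppose that paths in Case 2 violate (a) for a sequence $\rho\to0$. By
translation in time and the Arzel\`a--Ascoli theorem, there is a bounded
solution on all of $\R$ of
\[
Z_j'=1-\omega-G(Z_{j-1})
\]
with $Z(0)\ne z_*{\bf 1}$. When the coordinates are distinct, the derivative of
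the range $Z_{\max}-Z_{\min}$ is either $G(Z_{\max})-G(Z_{\rm mid})$ or
$G(Z_{\rm mid})-G(Z_{\min})$, and both are positive. Times at which exactly two
coordinates agree are isolated, because their difference then has non-zero
derivative. Thus the range increases strictly along every orbit outside the
invariant diagonal. It is constant on the forward limit set of our solution,
so that set lies in the diagonal. Being non-decreasing with limit zero, the
range vanishes identically. On the diagonal, the only solution bounded on
$\R$ is $z_*{\bf 1}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Put $x_*=1-\omega$ and $\vartheta=(\tilde\alpha_j,\delta_j)_{j\le3}\in\R^6$.
Let $\mathcal B$ be the ball of radius $\varsigma'$ about the point at which
$\kappa+e^{\tilde\alpha_j}=(1+e^{-\delta_j})^{-1}=x_*$ for all $j$. Given
$\varsigma'$, Theorem~\ref{thm:game} and (\ref{two}) show that, for small
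$\varsigma$ and $\eps$, alternative (a) forces $\vartheta(t)\in\mathcal B$ for
all large $t$. We exclude this by comparing two independent copies of the
algorithm.

{\it Step 1: a quadratic form which increases.} Let $\mathcal H(\vartheta)$ be
the players' part of $\bar H$ when the background parameters equal $\eps$. We
claim that, for a small fixed $\varsigma'$ and all small $\eps$, there is a
symmetric bilinear form $Q$ such that $Q(z):=Q(z,z)$ takes a positive value and
\begin{equation}\label{cone}
Q\big(\vartheta-\vartheta',\mathcal H(\vartheta)-\mathcal H(\vartheta')\big)
\ge c_1\mu^2|\vartheta-\vartheta'|^2,\qquad\vartheta,\vartheta'\in\mathcal B,
\end{equation}
with $c_1>0$. Use the linear coordinates $\zeta_j$ and
$v_j=(x_*-\kappa)\tilde\alpha_j-x_*(1-x_*)\delta_j$. Write $\Delta$ for
differences between $\vartheta$ and $\vartheta'$, a dot for components of
$\mathcal H$, and $\iota=\varsigma'+\mu$. Differentiating the definitions of
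$u_j$ and $D_j$ shows that on $\mathcal B$
\[
\Delta(u-D)=\Delta v+O(\iota|\Delta\vartheta|),\qquad
\Delta D=k_1\Delta\zeta+O(|\Delta v|+\iota|\Delta\vartheta|),
\]
with a constant $k_1>0$. Since $u-D=O(\iota)$ there, also
$\Delta\varrho=O(|\Delta v|+\iota|\Delta\vartheta|)$. By
Lemma~\ref{lem:flux}(b),
\[
\dot\alpha_j=\psi_j\{-\tau(1-\chi)(u_j-D_j)+c_*\mu R_j\},\qquad
\dot\delta_j=\psi_j\{\tau\chi(u_j-D_j)+c_*\mu R_j\}.
\]
As $b+x_*M{\bf 1}=0$, the Jacobian of $R$ in $D$ is $x_*M+O(\iota)$. Hence, for
constants $k_2,k_3>0$,
\[
\Delta\dot v=\mu\{-k_2\Delta v+O(\iota|\Delta\vartheta|)\},\qquad
\Delta\dot\zeta=\mu^2\{k_3M\Delta\zeta+O(|\Delta v|+\iota|\Delta\vartheta|)\}.
\]
Split $\zeta=\zeta^\parallel+\zeta^\perp$ along and orthogonally to ${\bf 1}$,
and let $Q_0(\zeta)=|\zeta^\perp|^2-|\zeta^\parallel|^2$. The matrix $-M$ fixes
${\bf 1}$ and rotates its orthogonal complement through $2\pi/3$. So
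$Q_0(\zeta,M\zeta)\ge|\zeta|^2/2$. For $Q=Q_0(\zeta)-\Gamma\mu|v|^2$, the left
side of (\ref{cone}) is at least
\[
\mu^2\big\{k_3|\Delta\zeta|^2/2+\Gamma k_2|\Delta v|^2
-C|\Delta\zeta||\Delta v|-C(1+\Gamma)\iota|\Delta\vartheta|^2\big\}.
\]
Choosing $\Gamma$ large and then $\iota$ small proves the claim.

{\it Step 2: two copies.} From here on $\eps$, the data and the settings of the
algorithm are fixed, and constants may depend on them. Let $\mathcal T_l$ be
the event that, for all $t\ge t_l$, $\vartheta(t)\in\mathcal B$ and all
background logits are at most $-2c_0t$. We then call the run trapped. The
events $\mathcal T_l$ increase with $l$, and we must show that they are null.

If they are not, L\'evy's zero--one law provides a sequence $l\to\infty$, and
states of the algorithm at these steps, from which the probability of
$\mathcal T_l$ tends to one. We may assume that $\eta^{(l)}$ converges. Start
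two independent copies from the state at step $l$, and use their joint
filtration. Write $\theta_{\rm b}$ for the background logits, and put
\[
Y(t)=\big(\vartheta-\vartheta',\ e^{-c_0t}(\theta_{\rm b}-\theta'_{\rm b})\big).
\]
Extend $Q$ by subtracting the squared norm of the second component
$Y_{\rm b}$. By Lemma~\ref{lem:mean}, for $k\ge l$,
\[
Y(t)=Y(t_k)+\int_{t_k}^t\mathcal D(t')\,dt'+\Xi_k(t).
\]
Here $\Xi_k(t)$ is the integral over $[t_k,t]$ of $d(W-W')$, with weight
$e^{-c_0t'}$ on the background coordinates, and $\mathcal D$ collects the
remaining terms. Integration by parts shows that $\Xi_k$ satisfies a bound of
the form (\ref{noise}).

Suppose that both copies are trapped. Then $Y$ is bounded, since
$|\theta_{\rm b}-\theta_{\rm b}'|\le Ct$. The background parameters of the two
copies differ by at most $e^{-c_0t}|Y_{\rm b}|$. Hence
\[
\mathcal D=\big(\mathcal H(\vartheta)-\mathcal H(\vartheta'),\,-c_0Y_{\rm b}\big)
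+O(e^{-c_0t}|Y|).
\]
For large $l$ this gives $|\mathcal D|\le C|Y|$ and, by (\ref{cone}),
$Q(Y,\mathcal D)\ge c_2|Y|^2$ with $c_2>0$. Therefore, for some $c_3>0$,
\[
\frac d{dt}Q(Y-\Xi_k)\ge2c_2|Y|^2-C|\Xi_k||Y|\ge c_3Q(Y-\Xi_k)-C|\Xi_k|^2 .
\]
Both $Y$ and $\Xi_k$ are almost surely bounded. Integrating, we find that
\begin{equation}\label{necessary}
Q(Y(t_k))\le I_k:=C\int_{t_k}^\infty e^{-c_3(t-t_k)}|\Xi_k(t)|^2\,dt
\quad\text{if both copies are trapped.}
\end{equation}
By (\ref{noise}), $\E[I_k\mid\mathcal F_k]\le C_2\phi_l$ for a constant $C_2$.

{\it Step 3: the noise is non-degenerate.} Let $\Sigma(\eta)$ be the
conditional covariance of the six player coordinates of $\xi_i$ in (\ref{W}),
averaged over $\gamma^{(i)}\sim\pi$. Suppose that $z^T\Sigma(\eta)z=0$. Then,
from any model, $z^T\xi_i$ is the same for all outcomes of positive
probability. Proposing no change gives $H_i=0$, and leads to the same next
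model as a rejection. Hence $z^TH_i=0$ for every proposal with $a<1$.

From $(e,\emptyset)$ or $(e,\{j\})$, propose to change player $j$ and delete
$e'$. The proposed model is irregular, so
$a\le C\eps^{p+2}/(\mu\eps^2)=O(\mu)$, with constants independent of $\eps$.
The player part of $H_i$ is then $-\tau$ times the coordinate vector of
$\alpha_j$ or $\delta_j$, up to $O(\mu)$. For small $\eps$ these six vectors
span $\R^6$. So $\Sigma(\eta)$ is positive definite for every $\eta$.

{\it Step 4: escape.} In the coordinates $\eta$, the equation
$\dot\theta=\bar H$ is Lipschitz on the closed parameter set. By (\ref{W}) and
Gronwall's inequality, $\eta(t_l+\cdot)$ converges in probability, locally
uniformly, to a deterministic continuous path $\eta_\infty$. By (\ref{steps}),
when $t_i-t_l\to t$ the ratio $\phi_i/\phi_l$ tends to $\ell(t)$, where
$\ell=1$ if $\lambda<1$ and $\ell(t)=e^{-t/\phi}$ if $\lambda=1$.

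Apply (\ref{poisson}) and (\ref{abel}) to the conditional covariance, with
weights $\phi_i^2$. On bounded intervals of $t$, this allows us to replace it by
$\Sigma(\eta^{(i)})$ in the predictable variation of $\sum\phi_i\xi_i$, with an
error $o_P(\phi_l)$. The martingale functional central limit theorem (Ethier
and Kurtz, 1986, Theorem 7.1.4) states that martingales starting at zero, with
uniformly vanishing jumps and with predictable variations converging in
probability to a continuous deterministic limit, converge to the Gaussian
martingale with that variation. Hence $\phi_l^{-1/2}\Xi_l(t_l+\cdot)$ converges
in law, locally uniformly. The background part of the limit is zero. Its player
part is the Gaussian martingale with variation
$2\int_0^t\ell(t')\Sigma(\eta_\infty(t'))\,dt'$. By Step 3, its support
contains every continuous path in $\R^6$ starting at zero.

Fix a unit vector $z\in\R^6$ with $Q(z)>0$, and constants $T,\Gamma'>0$. Let
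$t_k$ be the first grid time after $t_l+T$. The event
\[
\mathcal A_l=\Big\{\sup_{t_l\le t\le t_k}
\big|\phi_l^{-1/2}\Xi_l(t)-\Gamma'z\,(t-t_l)/T\big|<1\Big\}
\]
belongs to $\mathcal F_k$, and its probability stays bounded away from zero.
If it occurs and both copies are trapped, then $Y(t_l)=0$,
$|\mathcal D|\le C|Y|$ and Gronwall's inequality give
\[
Y(t_k)=\Gamma'\phi_l^{1/2}\{z+O(T)+O(1/\Gamma')+o(1)\}.
\]
For $T$ small and $\Gamma'$ large, this implies $Q(Y(t_k))\ge2C_2\phi_l$. By
(\ref{necessary}), it follows that $I_k\ge2C_2\phi_l$. Given $\mathcal F_k$,
this has probability at most $1/2$. So with probability at least
$\P(\mathcal A_l)/2$ one of the copies is not trapped. This contradicts the
choice of the starting states.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The bound on $D_1$ follows from (\ref{game}). For a reversible kernel,
\[
\sigma_f^2(\eta)=2\sup_\ell\frac{\Cov_\pi(f,\ell)^2}{\mathcal D_\eta(\ell)}-\Var_\pi f,
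\qquad
\mathcal D_\eta(\ell)=\sum_{\{\gamma,\gamma'\}}\Pi_\eta(\gamma,\gamma')
\{\ell(\gamma)-\ell(\gamma')\}^2 ,
\]
where the supremum is over non-constant functions and the sum is over unordered
pairs. First suppose that the background parameters equal $\eps$ and that
$\varrho_j=1+O(\mu)$ for all players. In this proof $o(1)$ refers to
$\eps\to0$.

Since $\psi_{1|e}=O(\mu)$, both $\Var_\pi f$ and $\Cov_\pi(f,\gamma_1)$ are
$\mu(1+o(1))$. Also $\mathcal D_\eta(\gamma_1)=F_1=\tau\mu D_1(1+o(1))$. Taking
$\ell=\gamma_1$ gives $\sigma_f^2\ge(2/\tau-1+o(1))\mu/D_1$.

For the upper bound, write $f=f_0+f_1$, where $f_0$ is supported on the regular
models and $f_1$ on the others. By (\ref{f}), $\sum_S\pi(e,S)f(e,S)=0$ for each
$e$. Hence
\[
\Cov_\pi(f_0,\ell)=\sum_e\sum_{S\ne\emptyset}\pi(e,S)f(e,S)
\{\ell(e,S)-\ell(e,\emptyset)\},
\]
and the Cauchy--Schwarz inequality gives
\[
\frac{\Cov_\pi(f_0,\ell)^2}{\mathcal D_\eta(\ell)}\le
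\sum_e\sum_{S\ne\emptyset}\frac{\{\pi(e,S)f(e,S)\}^2}{\Pi_\eta((e,\emptyset),(e,S))}.
\]
For $S=\{1\}$, the numerator is asymptotic to $\{\nu(e)\mu B_1(e)\}^2$ and the
denominator to $\nu(e)\mu D_1\min(1,B_1(e))$. These terms sum to
$(C_0/3+o(1))\mu/D_1$. For other $S$, the denominator is at least a constant
times $\mu^{|S|}$ and the numerator is $O(\mu^{2\max(2,|S|)})$. These terms
contribute $O(\mu^2)$.

Finally $\Pi_\eta(\gamma,\gamma')\ge\eps^p\pi(\gamma)\pi(\gamma')$, so
$\mathcal D_\eta(\ell)\ge\eps^p\Var_\pi\ell$. By (\ref{close}),
\[
\Cov_\pi(f_1,\ell)^2\le\pi(f_1^2)\Var_\pi\ell\le C\eps^2\mathcal D_\eta(\ell).
\]
Thus $\sigma_f^2\le(2C_0/3+o(1))\mu/D_1$. Both bounds are strictly better than
required. The lemma follows from Theorem~\ref{thm:game} and the uniform
continuity of $\sigma_f^2$ in $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We choose $\kappa$, then $\omega$, then $\eps$ sufficiently small. Take data
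which encode (\ref{cyclic}), and $f$ as in (\ref{f}). By
Theorem~\ref{thm:game} and Lemmas~\ref{lem:cycle} and~\ref{lem:trap},
alternative (b) holds almost surely. For large $k$ we then have
$D_{j_k}\le3\kappa$ on $[s_k,s_{k+1}]$ and $D_{j_k-1}\ge1-\omega$ on
$[s_k,s_{k+1}/2]$. Together with the bound on $\varrho_j$ in
Theorem~\ref{thm:game}, this proves (i).

Let $N(s)$ be the last step with $c_*\mu^2t_N\le s$. Since the step sizes do
not increase, $N(xs)\le(x+o(1))N(s)$ for fixed $0<x<1$. Lemma~\ref{lem:var}
therefore gives, for large $k$,
\begin{align}
V_{N(s)}&\ge\mu/(7\kappa)&&\text{if }j_k=1\text{ and }s\in[2s_k,s_{k+1}],\label{high}\\
V_{N(s)}&\le5C_0\mu&&\text{if }j_k=2\text{ and }s\in[s_k/\kappa,s_{k+1}/2].\label{low}
\end{align}
Indeed, in the first case $D_1\le3\kappa$ for a proportion at least $1/2-o(1)$
of the steps. In the second, $D_1\ge1/2$ except for a proportion at most
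$\kappa+o(1)$, and $D_1\ge\kappa/2$ with finitely many exceptions.

On the scale $\log s$, three consecutive phases have length at most
$3\log(30/\omega)$. They contain an interval of each kind, of length at least
$\log\{\kappa/(32\omega)\}$. For small $\omega$, each of the two sets of times
thus has lower density at least $1/4$ on this scale. In particular both are
unbounded. As $\liminf V_N\ge\mu$, (ii) follows when $35C_0K\kappa\le1$.

For (iii), apply (\ref{poisson}) and (\ref{abel}) to $f$ with unit weights.
Since $t_N=o(\sqrt N)$, we get $E_N=\mathcal M_N/\sqrt N+o(1)$, with a
deterministic bound on the error. Here $\mathcal M$ is a martingale with
bounded increments, so $E_N$ is bounded in $L^4$. Its conditional variance
$P_\eta\hat f_\eta^2-(P_\eta\hat f_\eta)^2$ is Lipschitz in $\eta$ and has mean
$\sigma_f^2(\eta)$ under $\pi$. A second application of (\ref{poisson}) and
(\ref{abel}) gives $\langle\mathcal M\rangle_N/N-V_N\to0$ in $L^2$.

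Suppose that $E_N$ converges in law to a normal distribution with variance
$\sigma_\infty^2$. By uniform integrability, its mean is zero and
$\E V_N\to\sigma_\infty^2$. Averaging over $\log s$, and using (\ref{high}) and
Fatou's lemma, gives
\begin{equation}\label{sigma}
\sigma_\infty^2\ge\mu/(28\kappa).
\end{equation}
Suppose instead that $E_N$ converges stably to a mixed normal. For fixed $l$
and $\mathcal A\in\mathcal F_l$ we have
$\E[1_{\mathcal A}\mathcal M_N^2]=\E[1_{\mathcal A}\langle\mathcal M\rangle_N]+O(1)$.
The same argument gives
$\E[1_{\mathcal A}\sigma_\infty^2]\ge\P(\mathcal A)\mu/(28\kappa)$, so
(\ref{sigma}) holds almost surely. Since $\P(|\mathcal N|\le x)\le x$, in either
case
\begin{equation}\label{ball}
\limsup_N\P(\mathcal M_N^2\le48C_0\mu N)\le(48\cdot28\,C_0\kappa)^{1/2}.
\end{equation}

On the other hand, (\ref{low}) and the same averaging give
$\limsup_N\P(V_N\le5C_0\mu)\ge1/4$. Hence
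$\limsup_N\P(\langle\mathcal M\rangle_N\le6C_0\mu N)\ge1/4$. Stop the
martingale just before its predictable variation exceeds $6C_0\mu N$.
Chebyshev's inequality gives
\[
\P\big(\mathcal M_N^2>48C_0\mu N,\ \langle\mathcal M\rangle_N\le6C_0\mu N\big)\le1/8 .
\]
So the left side of (\ref{ball}) is at least $1/8$. As $C_0$ depends only on
$\tau$, this is a contradiction for small $\kappa$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Andrade, G. P., R. Frongillo and G. Piliouras (2021). Learning in matrix
games can be arbitrarily complex. arXiv:2103.03405.
\item Andrieu, C. and \'E. Moulines (2006). On the ergodicity properties of
some adaptive MCMC algorithms. {\it Ann. Appl. Probab.} 16, 1462--1505.
\item Bena\"im, M. and M. W. Hirsch (1999). Mixed equilibria and dynamical
systems arising from fictitious play in perturbed games. {\it Games Econom.
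Behav.} 29, 36--72.
\item Brandi\`ere, O. and M. Duflo (1996). Les algorithmes stochastiques
contournent-ils les pi\`eges? {\it Ann. Inst. H. Poincar\'e Probab. Statist.}
32, 395--427.
\item Chimisov, C., K. {\L}atuszy\'nski and G. O. Roberts (2018). Air Markov
chain Monte Carlo. arXiv:1801.09309.
\item Ethier, S. N. and T. G. Kurtz (1986). {\it Markov Processes:
Characterization and Convergence}. Wiley.
\item Fort, G., \'E. Moulines and P. Priouret (2011). Convergence of adaptive
and interacting Markov chain Monte Carlo algorithms. {\it Ann. Statist.} 39,
3262--3289.
\item Funahashi, K. and Y. Nakamura (1993). Approximation of dynamical systems
by continuous time recurrent neural networks. {\it Neural Networks} 6,
801--806.
\item Gaunersdorfer, A. and J. Hofbauer (1995). Fictitious play, Shapley
polygons, and the replicator equation. {\it Games Econom. Behav.} 11, 279--303.
\item Griffin, J. E., K. {\L}atuszy\'nski and M. F. J. Steel (2014). Individual
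adaptation: an adaptive MCMC scheme for variable selection problems.
arXiv:1412.6760.
\item Griffin, J. E., K. {\L}atuszy\'nski and M. F. J. Steel (2021). In search
of lost mixing time: adaptive Markov chain Monte Carlo schemes for Bayesian
variable selection with very large $p$. {\it Biometrika} 108, 53--69.
\item Hofbauer, J., S. Sorin and Y. Viossat (2009). Time average replicator and
best-reply dynamics. {\it Math. Oper. Res.} 34, 263--269.
\item Hofstadler, J., K. {\L}atuszy\'nski, G. O. Roberts and D. Rudolf (2024).
Almost sure convergence rates of adaptive increasingly rare Markov chain Monte
Carlo. arXiv:2402.12122.
\item Jordan, J. S. (1993). Three problems in learning mixed-strategy Nash
equilibria. {\it Games Econom. Behav.} 5, 368--386.
\item Kleinberg, R., K. Ligett, G. Piliouras and \'E. Tardos (2011). Beyond the
Nash equilibrium barrier. In {\it Innovations in Computer Science}.
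\item Laitinen, P. and M. Vihola (2024). An invitation to adaptive Markov chain
Monte Carlo convergence theory. arXiv:2408.14903.
\item {\L}atuszy\'nski, K., G. O. Roberts and J. S. Rosenthal (2013). Adaptive
Gibbs samplers and related MCMC methods. {\it Ann. Appl. Probab.} 23, 66--98.
\item May, R. M. and W. J. Leonard (1975). Nonlinear aspects of competition
between three species. {\it SIAM J. Appl. Math.} 29, 243--253.
\item Pemantle, R. (1990). Nonconvergence to unstable points in urn models and
stochastic approximations. {\it Ann. Probab.} 18, 698--712.
\item Roberts, G. O. and J. S. Rosenthal (2007). Coupling and ergodicity of
adaptive Markov chain Monte Carlo algorithms. {\it J. Appl. Probab.} 44,
458--475.
\item Smale, S. (1976). On the differential equations of species in
competition. {\it J. Math. Biol.} 3, 5--7.
\end{list}

\end{document}
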